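\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sg}{\mathsf{g}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Telling space from time with the eigenvalues of large separable covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much the eigenvalues of a separable sample covariance matrix reveal about the correlations that produced it. The data form an $N\times T$ Gaussian matrix with $N/T\to c\in(0,1)$. The spatial covariance is $\alpha I+\beta V$, with $V$ an unobserved Gaussian Wigner matrix, and the temporal covariance is autoregressive with coefficient $r$. For fixed $0<2\beta<\alpha$ and $0<r<1$, the joint law of all the eigenvalues is locally asymptotically normal at rate $N$, and linear spectral statistics carry all of its information. This comes from a theorem on Gaussian matrices with a continuous positive variance profile, separable or not, whose limiting density is smooth and positive between square-root edges. Its proof uses no formula for the joint eigenvalue density. Near white noise the rates degenerate. Temporal correlation becomes detectable at $r\asymp N^{-1/2}$, but it can be told from spatial correlation only at $r\asymp N^{-1/4}$, where we compute the limiting error of the best test. On compact parameter neighborhoods of white noise, the minimax rate for estimating $\beta$ or $r$ from the eigenvalues is $N^{-1/4}$.
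\end{abstract}

\section{Introduction}\label{S:Intro}
Measurements from sensor arrays, wireless channels and financial markets are correlated both across sites and over time. These correlations are often calibrated by fitting a theoretical density to the histogram of sample eigenvalues \cite{burda,yeo}. A convenient model for this purpose is the separable sample covariance matrix
\begin{equation}\label{E:model}
C_N=\frac1T(\Sigma^s_N)^{\frac12}W\Sigma^t_TW^{\mathrm T}(\Sigma^s_N)^{\frac12},\qquad
\Sigma^s_N=\alpha I_N+\beta V_N,\qquad \Sigma^t_T[i,j]=r^{|i-j|},
\end{equation}
where $W$ is an $N\times T$ standard real Gaussian matrix and $V_N$ is an independent Wigner matrix. Mi and Qiu \cite{mi} computed the N-transform of its limiting spectral distribution (LSD) in terms of $\theta=(\alpha,\beta,r)$.

This article treats the inverse question. Suppose that only the vector $\Lambda$ of eigenvalues of $C_N$ is observed. Can the spatial parameter $\beta$ be separated from the temporal parameter $r$, and how accurately? Does a fit of the histogram miss information held in the spacings or in the extreme eigenvalues?

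Throughout, $N/T\to c\in(0,1)$, and $V_N$ belongs to the Gaussian orthogonal ensemble (GOE), with limiting spectrum $[-2,2]$. The parameter ranges over $\Theta=\{0\le2\beta<\alpha,\ 0\le r<1\}$, and $P_\theta$ is the law of $\Lambda$. To keep $\Sigma_N^s$ positive definite on a given compact subset of $\Theta$, we replace $V_N$ by $\chi(V_N)$. Here $\chi$ is smooth, is the identity near $[-2,2]$, and is constant on each side of a slightly larger interval. This matters only on an event of exponentially small probability.

There are two answers. For fixed $\beta,r>0$, the experiment $(P_\theta)$ is locally asymptotically normal at rate $N$. Its information matrix is nonsingular and is exhausted by the linear spectral statistics $\Tr p(C_N)$ (Theorem~\ref{T:LAN}). Near white noise, space and time imitate each other. A purely temporal model with $r=hN^{-1/4}$ is easily told from white noise. Yet there is a purely spatial model against which the best test has total error probability tending to
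\[
2\Phi\Big(-\tfrac12h^4\sqrt{6c+c^2/2}\Big),
\]
where $\Phi$ is the normal distribution function (Corollary~\ref{C:space}). The loss is caused by discarding the eigenvectors, since the lag-one autocorrelation of the data estimates $r$ with error of order $1/N$.

\subsection{Difficulties of the eigenvalue likelihood}
Central limit theorems for linear statistics of separable matrices are known in great generality \cite{li,ren}. Rao, Mingo, Speicher and Edelman \cite{rao} based estimators on such theorems for Wishart matrices. These results describe particular procedures, and do not bound what other functions of $\Lambda$ can achieve. Such a bound concerns the likelihood of $\Lambda$, which for \eqref{E:model} is an integral over $O(N)\times O(T)$ and over $V_N$.

For finite-rank alternatives to white noise, the log-likelihood ratio is asymptotically a linear statistic \cite{omh,jo}. For correlated noise, Dobriban \cite{dobriban} optimized within the class of linear statistics, noting the difficulty of the eigenvalue density. Orthogonal matrix integrals have been expanded at small coupling \cite{cgm,fg}. We adapt that method near white noise, but it does not reach general $\theta$.

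For general $\theta$ we use only the rotation invariance of functions of $\Lambda$. The argument therefore also applies to non-separable variance profiles, under a regularity condition on the LSD (Theorem~\ref{T:main}). It draws on three ideas from elsewhere: commutator estimates for smoothing operators, due to DiPerna and Lions \cite{dl} and in Gaussian space to Ambrosio and Figalli \cite{af}; two-resolvent bounds on eigenvector overlaps \cite{ces}; and Voiculescu's conjugate variables \cite{voi}. The forms that we need are proved below.

Section~\ref{S:Prelim} collects standard facts. Section~\ref{S:Suff} proves the general theorem. Section~\ref{S:N} derives identifiability and regularity for \eqref{E:model} from its N-transform. Section~\ref{S:AR} combines them to answer the questions above.

\section{Variance profiles, free probability and Gaussian calculus}\label{S:Prelim}
We write $\tr$ for the normalized trace, $\circ$ for the entrywise product, and $\partial q(x,y)=(q(x)-q(y))/(x-y)$. The symbol $\lesssim$ hides constants that do not depend on $N$.

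Let $X$ be an $N\times T$ matrix with independent centered real Gaussian entries. Put $n=N+T$ and
\[
C=XX^{\mathrm T},\qquad H=\begin{pmatrix}0&X\\X^{\mathrm T}&0\end{pmatrix},\qquad \Gamma=\begin{pmatrix}I_N&0\\0&-I_T\end{pmatrix}.
\]
Again $\Lambda$ denotes the eigenvalues of $C$. Each index $i\le n$ has a label $\xi_i$ in a compact metric space $\Omega=\Omega_1\sqcup\Omega_2$, with $\xi_i\in\Omega_1$ exactly when $i\le N$. We assume that $\frac1n\sum\delta_{\xi_i}$ converges to a measure $\varpi$.

\begin{defn}
A \emph{kernel} is a sequence of symmetric $n\times n$ arrays, zero on the two diagonal blocks, such that $k_{ij}=k(\xi_i,\xi_j)+o(1)$ uniformly for a continuous function $k$. We say that $X$ has \emph{variance profile} $s$ if $s_{ij}=n\E H_{ij}^2$ is a kernel and $s>0$ on $\Omega_1\times\Omega_2$.
\end{defn}

\begin{defn}
A probability measure is \emph{regular} if its support is a finite union of disjoint intervals $[a,a']\subset(0,\infty)$, on each of which its density is $\sqrt{(x-a)(a'-x)}$ times a smooth, strictly positive function.
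\end{defn}

Let $\rho$ be the LSD of $H$, which is symmetric. If the LSD of $C$ is regular, then $\rho$ consists of intervals of the same type and an isolated atom at $0$ of mass $\rho_0=(1-c)/(1+c)$. For every polynomial $q$,
\begin{equation}\label{E:Gamma}
\tr\Gamma q(H)\to-\rho_0\,q(0).
\end{equation}

\subsection{Words and their free limit}
A \emph{word} is a product of copies of $H$ and diagonal matrices $\mathrm{diag}(a(\xi_i))$ with $a$ continuous. Its degree is the number of copies of $H$. By Wick's formula, the joint cumulants of order $j$ of traces of words are $O(n^{2-j})$, and their covariances converge; see \cite{az}. In particular, for a polynomial $p$,
\[
Z_p=\Tr p(C)-\E\Tr p(C)
\]
is asymptotically normal, with a limiting variance $\sigma^2(p)$.

Words converge in distribution to elements of a tracial von Neumann algebra $(\mathcal A,\tau)$, for which we keep the same letters. This algebra has a conditional expectation $\cE$ onto $L^\infty(\varpi)$, and $H$ is an operator-valued semicircular element with covariance $\eta f=\int s(\cdot,\xi)f(\xi)\,d\varpi(\xi)$ \cite{shl}. This means that
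\begin{equation}\label{E:SD}
\cE[Hw]=\sum_{w=w_1Hw_2}\eta(\cE w_1)\,\cE w_2 .
\end{equation}
By power series and analytic continuation, $w$ may also contain resolvents $G=(z-H)^{-1}$. Each of them contributes one term, in which it is split as $GHG$. The map $\eta$ is symmetric and is bounded from $L^1$ to $L^\infty$.

Let $\mathsf T_j(2\cos t)=2\cos jt$ and $\mathsf U_j(2\cos t)=\sin((j+1)t)/\sin t$. For the GOE, the centered traces of $\mathsf T_j(V_N)$, $j\ge1$, are asymptotically independent normal variables of variance $2j$ \cite{joh}. The same holds for $\mathsf T_j((C_N-1-c)/\sqrt c)$ in the white case $\theta=(1,0,0)$ \cite{az,bs}.

\subsection{Gaussian calculus}
Let $\mathcal O$ be the space of real symmetric matrices with zero diagonal blocks. A \emph{field} is a map $Y:\mathcal O\to\mathcal O$, evaluated at $H$. It is \emph{polynomial} if it is a fixed linear combination of words. With $DY$ the Jacobian, put
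\[
\|Y\|^2=\E\tr YY^{\mathrm T},\qquad \|Y\|_*^2=\|Y\|^2+n^{-2}\E\|DY\|_{\mathrm{HS}}^2 .
\]
Define $\nabla f\in\mathcal O$ by $df=\Tr(\nabla f\,dH)$, and define $J\in\mathcal O$ by $s\circ J=H$. The density of $H$ is proportional to $\exp(-\frac n4\Tr HJ)$, so
\begin{equation}\label{E:IBP}
\E\tr(Y\nabla f)=\E[f\,\delta(Y)],\qquad \delta(Y)=\tfrac12\Tr JY-\tfrac1n\dv Y .
\end{equation}
The following standard facts \cite{nualart} hold with uniform constants, because $s$ is bounded above and below:
\begin{itemize}
\item $\Var f\lesssim\|\nabla f\|^2$, and $\|\nabla f\|^2\lesssim j\,\E f^2$ when $f$ lies in the $j$-th Wiener chaos;
\item $\E\,\delta(Y)^2\lesssim\|Y\|_*^2$;
\item every centered $f\in L^2$ equals $\delta(Y)$ for a field with $\|Y\|_*^2\lesssim\E f^2$.
\end{itemize}
For the last one, take in standard coordinates the gradient of $\sum f_j/j$, where the $f_j$ are the chaos components of $f$.

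To compute divergences, note that the compression of $Z\mapsto k\circ(PZQ)$ to $\mathcal O$ has trace
\begin{equation}\label{E:div1}
\tfrac12\sum_{i,j}k_{ij}(P_{ii}Q_{jj}+P_{ij}Q_{ij}).
\end{equation}
When $k=1$ on the off-diagonal blocks, this equals
\begin{equation}\label{E:div2}
\tfrac14(\Tr P\Tr Q-\Tr\Gamma P\Tr\Gamma Q)+O(\|P\|_{\mathrm{HS}}\|Q\|_{\mathrm{HS}}).
\end{equation}

\section{Sufficiency of linear spectral statistics}\label{S:Suff}
In this section $X$ has a variance profile and the LSD of $C$ is regular.

To avoid repeated extraction of subsequences, we take limits in $N$ along a free ultrafilter. The $L^2$-bounded sequences of centered random variables, modulo null sequences, form a Hilbert space $\mathbb H$ with $\langle f,g\rangle=\lim\E fg$. We use three closed subspaces:
\begin{itemize}
\item $\mathbb K$, the sequences of functions of $\Lambda$;
\item $\mathbb L\subset\mathbb K$, the closure of the statistics $Z_p$;
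\item $\mathbb S$, the closure of the variables $\delta(Y)$ with $Y$ polynomial.
\end{itemize}
The projection onto $\mathbb K$ is $\E[\,\cdot\,|\Lambda]$. We shall show that it maps $\mathbb S$ into $\mathbb L$.

For a sequence of fields with $\|Y\|$ bounded, define the odd function $v_Y\in L^2(\rho)$ by
\[
\int qv_Y\,d\rho=\lim\E\tr q(H)Y\quad\text{for all polynomials }q.
\]
It is the mean velocity that $Y$ gives to the eigenvalues of $H$. For an even polynomial $p$, put $L(p')=\Tr p(H)-\E\Tr p(H)$. By the Poincar\'e inequality, $L$ extends to a bounded map from the odd functions in $L^2(\rho)$ into $\mathbb L$. If $\|Y\|_*$ is bounded, \eqref{E:IBP} gives
\begin{equation}\label{E:dual}
\langle Lu,\delta(Y)\rangle=\int uv_Y\,d\rho .
\end{equation}

\begin{lem}\label{L:words}
If $k$ is a kernel and $Y$ is polynomial, then $\delta(k\circ Y)\in\mathbb S$. Moreover $\mathbb L\subset\mathbb S$.
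\end{lem}
\begin{proof}
The function $k$ is a uniform limit of continuous symmetric kernels of finite rank, and for these $k\circ Y$ is polynomial. Since $\|k\circ Y\|_*\le\max|k_{ij}|\,\|Y\|_*$, the first claim follows.

We show by induction on the degree that the centered trace of every word lies in $\mathbb S$. It vanishes in degree zero and in odd degree. In even degree $d$, the trace is $\Tr HY$ for a polynomial field of degree $d-1$, and
\[
\tfrac12\Tr HY=\delta(s\circ Y)+\tfrac1n\dv(s\circ Y).
\]
By \eqref{E:div1} and the Poincar\'e inequality, $\frac1n\dv(k\circ Y)$ has standard deviation $\lesssim\max|k_{ij}|$. So it suffices to treat the last term with a finite-rank kernel in place of $s$. That term is then a combination of $\frac1n\Tr w_1\Tr w_2$ and $\frac1n\Tr w_3$, with words of degree at most $d-2$. After centering, it equals in $\mathbb H$ a combination of centered traces of such words.
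\end{proof}

\subsection{Smoothing a function of the eigenvalues}
If $g$ is a smooth function of $\Lambda$, then $\nabla g$ commutes with $H$. We have no bound on this gradient, so we apply the Ornstein--Uhlenbeck semigroup. It destroys the commutation, but only slightly.

\begin{lem}\label{L:comm}
Let $g\in\mathbb K$ have chaos components $g_j$, and put $g^t=\sum e^{-jt}g_j$. Then, as $t\downarrow0$,
\[
\lim_N\big(\|[H,\nabla g^t]\|^2+t^2\|\nabla g^t\|^2\big)=o(t).
\]
\end{lem}
\begin{proof}
Put $Rf=[H,\nabla f]$. Up to a constant, the entries of $Rf$ are the derivatives of $f$ along the generators of $O(N)\times O(T)$. These are linear vector fields. Hence $R=R_0+R_-$, where $R_0$ preserves the order of a chaos and $R_-$ lowers it by two.

Both $g$ and Lebesgue measure are rotation invariant. Therefore $\int g\,R(f\varphi)\,dH=0$, where $\varphi$ is the density of $H$ and $f$ is any polynomial in the entries. This says that $R_0g_j+R_-g_{j+2}=0$ for all $j$, and so
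\[
Rg^t=(1-e^{-2t})\sum_je^{-jt}R_0g_j .
\]
Next,
\[
\|R_0g_j\|^2\le\|Rg_j\|^2\le4\E\big[\|H\|_{\mathrm{op}}^2\tr(\nabla g_j)^2\big]\lesssim(1+j/n)\,j\,\E g_j^2 .
\]
The last step is H\"older's inequality with exponents $j+1$ and $1+1/j$. Gaussian concentration bounds the $L^{j+1}$ norm of $\|H\|_{\mathrm{op}}^2$ by a multiple of $1+j/n$. Hypercontractivity bounds the other factor by $(1+2/j)^{j-1}\|\nabla g_j\|^2$.

By orthogonality of the chaoses, the limit in the statement is $\lesssim t\sum_jjt\,e^{-2jt}\lim_N\E g_j^2$. Since $\sum_j\lim_N\E g_j^2<\infty$, this is $o(t)$ by dominated convergence.
\end{proof}

\subsection{Overlaps of nearby eigenvectors}
For a self-adjoint $Y\in\mathcal A$, define a positive measure $\nu_Y$ by $\iint p(x)q(y)\,d\nu_Y=\tau(p(H)Yq(H)Y)$. If $Y$ is a polynomial field, $\nu_Y$ is the weak limit of $\frac1n\E\sum_{i,j}Y_{ij}^2\delta_{(x_i,x_j)}$, where $Y$ is written in an eigenbasis of $H$ with eigenvalues $x_i$.

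In $\mathcal A$, the element $v_Y(H)$ is the conditional expectation of $Y$ given $H$. Put $\nu_Y^\circ=\nu_{Y-v_Y(H)}$. Then, for a polynomial $q$,
\begin{equation}\label{E:split}
\nu_{Y-q(H)}=\nu_Y^\circ+\big((v_Y-q)^2\rho\ \text{ placed on the diagonal}\big).
\end{equation}

\begin{lem}\label{L:overlap}
For every polynomial field $Y$, uniformly in $0<t<1$,
\[
\iint\frac{d\nu_Y^\circ(x,y)}{(x-y)^2+t^2}\lesssim\frac1t .
\]
\end{lem}
\begin{proof}
We work in $\mathcal A$. Choose $\lambda_0>0$ so that $0$ is the only point of $\operatorname{supp}\rho$ in $(-2\lambda_0,2\lambda_0)$. Let $z=\lambda+it/2$, $G=(z-H)^{-1}$ and $\sg=\cE G$. In the first three steps $|\lambda|\ge\lambda_0$, and all bounds are uniform in $z$. Words may have coefficients in $L^\infty(\varpi)$. A bound depends on a word only through its degree and the norms of its coefficients.

\emph{Step 1: one resolvent.} Put $\phi_1=\cE[GG^*]>0$. By \eqref{E:SD},
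\[
z\sg=1+\sg\,\eta\sg,\qquad \phi_1=|\sg|^2(\eta\phi_1+1).
\]
As in \cite{aek}, the Schur test with $\phi_1/|\sg|$ shows that $|\sg|\eta|\sg|$ has norm at most one on $L^2$. Hence $\|\sg\|_{L^1}\le2/|z|$. For a word $aHw$,
\[
\tau(aHwG)=\sum_{w=w_1Hw_2}\tau\big(a\,\eta(\cE w_1)w_2G\big)+\tau\big(\eta(a\sg)wG\big).
\]
By induction, $\tau(wG)=O(1)$ for every word. By duality, $\cE[w_1Gw_2]$ is bounded in $L^1$, so its image under $\eta$ is bounded in $L^\infty$. Applying \eqref{E:SD} to $zGw=w+HGw$ now gives the pointwise bound $|\cE[Gw]|\lesssim|\sg|$. Taking adjoints gives the corresponding bounds for $G^*$.

\emph{Step 2: two resolvents.} Put $y_z=\tau(YGG^*)/\tau(GG^*)$, $Y_z=Y-y_z$ and $\phi=\cE[GY_zG^*]$. Then $\int\phi\,d\varpi=0$, and $f=\phi/\phi_1$ is real with $|f|\le2\|Y\|_{\mathrm{op}}$. By \eqref{E:SD},
\[
(z-\eta\sg)\phi=\cE[Y_zG^*]+\sum_{Y=Y_1HY_2}\eta(\cE[GY_1])\,\cE[Y_2G^*]+\bar\sg\,\eta\phi .
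\]
Step 1 therefore gives $\phi=|\sg|^2(\eta\phi+O(1))$.

We claim that $\|\phi\|_{L^1}=O(1)$. This is clear when $M=\int\phi_1\,d\varpi$ is bounded, so let $M$ be large. By \eqref{E:Gamma}, the integrals of $\phi_1$ over $\Omega_1$ and $\Omega_2$ differ by $\rho_0/|z|^2$. Thus $\eta\phi_1\asymp M$, and
\[
f=\frac{\eta(\phi_1f)}{\eta\phi_1}+O(1/M).
\]
The fraction is an average of $f$ over the opposite part of $\Omega$. The averaging measure dominates $s_{\min}/s_{\max}$ times a fixed probability measure on that part, where the extrema are taken over $\Omega_1\times\Omega_2$. So the oscillation of $f$ on either part is at most $1-s_{\min}/s_{\max}$ times its oscillation on the other, plus $O(1/M)$. Both oscillations are therefore $O(1/M)$, and by the same display so is the oscillation on $\Omega$. Since $\int f\phi_1\,d\varpi=0$, we get $f=O(1/M)$, which proves the claim.

\emph{Step 3: inserting a word.} We have $\tau(wGY_zG^*)=O(1)$ for every word. Degree zero is Step 2. For a word $aHw$, apply \eqref{E:SD} to the displayed $H$. Splitting inside $w$, at $G$ or at $G^*$ gives an expression of the same form, with a word of lower degree and bounded coefficients. Splitting inside $Y$ gives a term bounded by Step 1.

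Take $w=Y$. The Cauchy--Schwarz inequality gives $y_z\tau(YGG^*)\le\int v_Y^2|z-x|^{-2}d\rho$. With \eqref{E:split}, we obtain an upper bound for the real quantity
\[
\Psi(\lambda)=\iint\frac{d\nu_Y^\circ(x,y)}{(z-x)(\bar z-y)}\le\tau(YGY_zG^*)\lesssim1 .
\]

\emph{Step 4: integration.} Let $e$ be the projection onto $\ker H$. By \eqref{E:Gamma}, $\Gamma e=-e$. Since $Y$ anticommutes with $\Gamma$, we get $eYe=0$, so $\nu_Y^\circ$ has no atom at $(0,0)$. This measure is also invariant under $(x,y)\mapsto(-x,-y)$. On the axis $x=0$ we may therefore replace the integrand by $\bar z/(z(\bar z^2-y^2))$, and similarly on $y=0$. It follows that $\Psi$ is bounded for $|\lambda|<\lambda_0$ too. Finally, $\Psi=O(\lambda^{-2})$ at infinity. Hence
\[
\iint\frac{2\pi t}{(x-y)^2+t^2}\,d\nu_Y^\circ=\int_{\mathbb R}\Psi(\lambda)\,d\lambda\lesssim1 .\qedhere
\]
\end{proof}

\subsection{A variance bound for rough linear statistics}
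\begin{lem}\label{L:rough}
Let $u\in L^2(\rho)$ be odd, and suppose that $|\int uq\,d\rho|\le M\|\delta(q(H))\|_{\mathbb H}$ for all odd polynomials $q$. Then $\|Lu\|_{\mathbb H}\lesssim M$, with a constant independent of $u$.
\end{lem}
\begin{proof}
Put $\|v\|_{\mathcal D}^2=\int v^2d\rho+\iint_{x\ne y}(\partial v)^2d\rho\,d\rho$. In an eigenbasis, the Jacobian of $q(H)$ multiplies entries by $\partial q(x_i,x_j)$. Matrices in $\mathcal O$ vanish on $\ker H\times\ker H$. Therefore $\|\delta(q(H))\|_{\mathbb H}\lesssim\|q\|_{\mathcal D}$.

\emph{Step 1: $v_J$ is Lipschitz.} By \eqref{E:IBP},
\begin{equation}\label{E:conj}
\E\tr JY=2n^{-2}\E\dv Y .
\end{equation}
Take $Y=q(H)$ and use \eqref{E:div2} and \eqref{E:Gamma}. This gives $\int qv_J\,d\rho=\frac12\iint_{x\neq y}\partial q\,d\rho\,d\rho$. Hence $v_J(x)=\mathrm{p.v.}\int(x-y)^{-1}d\rho(y)$ for $x\ne0$. The Hilbert transform of a semicircle density is linear on its support. So regularity makes $v_J$ smooth on each interval, and thus Lipschitz on $\operatorname{supp}\rho$.

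\emph{Step 2: $\|v_Y\|_{\mathcal D}\lesssim\lim\|Y\|_*$ for every sequence of fields.} Let $\kappa$ be a polynomial divisible by $(x-y)^2$, with $\kappa(x,y)=\kappa(y,x)=\kappa(-x,-y)$. Let $S_\kappa$ multiply entries by $\kappa(x_i,x_j)$ in an eigenbasis of $H$. It is a self-adjoint map of $\mathcal O$. We claim that
\begin{equation}\label{E:star}
\lim\E\tr(JS_\kappa Y)+\tfrac12\iint\kappa\,\partial v_Y\,d\rho\,d\rho=\lim2n^{-2}\E\Tr_{\mathcal O}(S_\kappa DY).
\end{equation}
Apply \eqref{E:conj} to $S_\kappa Y$, which is a combination of terms $H^lYH^{l'}$. Differentiating $Y$ gives the right side. When a factor $H$ is differentiated, use \eqref{E:div2}. The terms containing $\Gamma$ vanish, since $\Tr\Gamma H^lY=0$ by the block structure for even $l$ and by antisymmetry of $\Gamma H^l$ for odd $l$. As $\tr H^l$ concentrates, the other terms contribute
\[
\iint\frac{\kappa(x,x)-\kappa(x,y)}{x-y}\,v_Y(x)\,d\rho\,d\rho=-\tfrac12\iint\kappa\,\partial v_Y\,d\rho\,d\rho .
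\]
This proves \eqref{E:star}.

First use \eqref{E:star} with $Y=J$ and with $\kappa^2$ in place of $\kappa$. The Jacobian $DJ$ has bounded operator norm, $S_{\kappa^2}\ge0$, and $\partial v_J$ is bounded. Therefore $\lim\|S_\kappa J\|\lesssim\|\kappa\|_{L^2(\rho\otimes\rho)}$. For general $Y$, \eqref{E:star} and the Cauchy--Schwarz inequality now give
\[
\Big|\iint\kappa\,\partial v_Y\,d\rho\,d\rho\Big|\lesssim\|\kappa\|_{L^2(\rho\otimes\rho)}\lim\|Y\|_* .
\]
This functional is represented by some $w\in L^2(\rho\otimes\rho)$ with the same symmetries as $\kappa$. Then $(x-y)^2(w-\partial v_Y)$ is orthogonal to all polynomials. So $\partial v_Y=w$ off the diagonal, which proves the step.

\emph{Step 3: approximation.} An odd $v$ with $\|v\|_{\mathcal D}<\infty$ is an $L^2$ limit of odd polynomials with $\|q\|_{\mathcal D}\lesssim\|v\|_{\mathcal D}$. Indeed, the norm is equivalent to the sum of the norms on the components of $\operatorname{supp}\rho$, and piecewise polynomials are $C^1$ limits of polynomials there. By regularity it thus suffices to treat the semicircle law on $[-2,2]$, and to take odd parts at the end.

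The functions $\partial\mathsf U_j=\sum_{l<j}\mathsf U_l(x)\mathsf U_{j-1-l}(y)$ are orthogonal, with squared norm $j$. If $v=\sum v_j\mathsf U_j$, then $\langle\partial v,\partial\mathsf U_j\rangle=jv_j$. To see this, remove a shrinking neighborhood of the diagonal. The left side becomes the integral of $v$ against a bounded principal value, and testing on polynomials identifies that function as $j\mathsf U_j$. Bessel's inequality gives $\sum jv_j^2\le\|\partial v\|^2$, so the partial sums have the required property.

\emph{Conclusion.} Write any $f\in\mathbb H$ as $\delta(Y)$ with $\lim\|Y\|_*\lesssim\|f\|_{\mathbb H}$. By \eqref{E:dual} and Steps 2 and 3,
\[
|\langle Lu,f\rangle|=\Big|\int uv_Y\,d\rho\Big|\lesssim M\|v_Y\|_{\mathcal D}\lesssim M\|f\|_{\mathbb H}.\qedhere
\]
\end{proof}

\subsection{Fisher information of the eigenvalues}
Let $k$ be a kernel. The family of profiles $s_{ij}\exp(uk_{ij}/N)$ has at $u=0$ the score
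\begin{equation}\label{E:score}
F=\frac1{2N}\sum_{i\le N<j}k_{ij}\Big(\frac{nH_{ij}^2}{s_{ij}}-1\Big)=\frac n{2N}\,\delta(k\circ H).
\end{equation}
The score of the eigenvalues is $\E[F|\Lambda]$. By Wick's formula, $\Delta(p)=\lim\Cov(F,Z_p)$ exists.

\begin{thm}\label{T:main}
Let $X$ be Gaussian with a variance profile, let $N/T\to c\in(0,1)$, and suppose that the LSD of $XX^{\mathrm T}$ is regular. Then for every kernel $k$,
\begin{equation}\label{E:info}
\lim_{N\to\infty}\Var\E[F|\Lambda]=d^2:=\sup_{p\ \mathrm{polynomial}}\big(2\Delta(p)-\sigma^2(p)\big).
\end{equation}
Equivalently, $\inf_p\lim_N\E\big(\E[F|\Lambda]-Z_p\big)^2=0$.
\end{thm}
\begin{proof}
Let $g=\E[F|\Lambda]$ and $u_t=v_{\nabla g^t}$. For odd polynomials $q$, \eqref{E:IBP} gives $\int u_tq\,d\rho=\langle g^t,\delta(q(H))\rangle$. By Lemma~\ref{L:rough}, $Lu_t$ is bounded uniformly in $t$. Let $g_*\in\mathbb L$ be a weak limit point as $t\downarrow0$.

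Let $Y$ be a polynomial field. Apply the Cauchy--Schwarz inequality to $\E\tr\big((Y-q(H))\nabla g^t\big)$ in an eigenbasis of $H$, with weights $(x_i-x_j)^2+t^2$. This gives
\[
\Big|\langle g^t,\delta(Y)\rangle-\int u_tq\,d\rho\Big|^2\le\lim_N\big(\|[H,\nabla g^t]\|^2+t^2\|\nabla g^t\|^2\big)\iint\frac{d\nu_{Y-q(H)}}{(x-y)^2+t^2}.
\]
Let $q\to v_Y$ in $L^2(\rho)$ with $t$ fixed. By \eqref{E:dual}, \eqref{E:split} and Lemmas~\ref{L:comm} and~\ref{L:overlap},
\[
|\langle g^t-Lu_t,\delta(Y)\rangle|^2\le o(t)\cdot O(1/t).
\]
Since $\delta(Y)$ has bounded degree in the entries, $\langle g^t,\delta(Y)\rangle\to\langle g,\delta(Y)\rangle$. Hence $g-g_*$ is orthogonal to $\mathbb S$.

By Lemma~\ref{L:words}, both $F$ and $g_*$ lie in $\mathbb S$. As $g-g_*\in\mathbb K$, we get
\[
\|g-g_*\|_{\mathbb H}^2=\langle g-g_*,F-g_*\rangle=0 .
\]
Thus $g\in\mathbb L$. Since $\|g-Z_p\|_{\mathbb H}^2=\|g\|_{\mathbb H}^2-2\Delta(p)+\sigma^2(p)$, this is \eqref{E:info} along the ultrafilter. The ultrafilter was arbitrary, so the ordinary limit exists.
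\end{proof}

\begin{cor}\label{C:LR}
Under the same assumptions, let $Q_u$ be the law of $\Lambda$ for the profile $s_{ij}\exp(uk_{ij}/N)$. Then, uniformly over polynomials $p$,
\begin{equation}\label{E:LR}
\limsup_N\E_{Q_0}\Big|\log\frac{dQ_1}{dQ_0}-Z_p+\frac{\Delta(p)}2\Big|\lesssim\big(d^2-2\Delta(p)+\sigma^2(p)\big)^{\frac12}.
\end{equation}
In particular, under $Q_0$ the log-likelihood ratio is asymptotically normal with mean $-d^2/2$ and variance $d^2$.
\end{cor}
\begin{proof}
The log-likelihood ratio is $\int_0^1\E_u[F_u|\Lambda]\,du$, where $F_u$ is the score at $u$. Theorem~\ref{T:main} applies at each $u$, with the same $\Delta$ and $\sigma$. It gives the limiting $L^2(Q_u)$ distance from the integrand to $\Tr p(C)-\E_u\Tr p(C)=Z_p-u\Delta(p)+o(1)$.

The $NT$ variances change by factors $1+O(1/N)$, so $dQ_0/dQ_u$ is bounded in $L^2(Q_u)$. The Cauchy--Schwarz inequality and integration in $u$ give \eqref{E:LR}. Along a maximizing sequence in \eqref{E:info}, both $\Delta(p)$ and $\sigma^2(p)$ tend to $d^2$.
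\end{proof}

\begin{rem}
Separability was not used. For example, independent periodic AR(1) rows with different coefficients $|r_i|\le r_0<1$ have a variance profile in the real Fourier basis, provided the $r_i$ have a limiting distribution. Theorem~\ref{T:main} applies to this version of the heterogeneous process of \cite{mi} whenever its LSD is regular.
\end{rem}

\section{N-transform and limiting spectrum of the autoregressive model}\label{S:N}
For a measure $\mu$, put $\mathcal M(z)=\int x(z-x)^{-1}d\mu(x)$. The N-transform is the inverse of $\mathcal M$ near infinity. Write $\mu_\theta$ for the LSD of \eqref{E:model}, and put
\[
b=\frac{\beta^2}{\alpha^2},\qquad\gamma=\frac{1+r^2}{1-r^2},\qquad\epsilon=\gamma-1,\qquad\psi(w)=\gamma w+\sqrt{1+(\gamma^2-1)w^2}.
\]
With principal square roots, the formula of \cite{mi} reads
\begin{equation}\label{E:N}
\cN_\theta(m)=\alpha\,\frac{m+1}m\cdot\frac{1+\sqrt{1+4bm}}2\cdot\psi(cm).
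\end{equation}
White noise has $\cN_0(m)=1+c+cm+1/m$. Since $\partial_\gamma\log\psi(w)=w/\sqrt{1+(\gamma^2-1)w^2}$,
\begin{equation}\label{E:logN}
\log\frac{\cN_\theta(m)}{\cN_0(m)}=\log\alpha+(b+c\epsilon)m-\tfrac32b^2m^2+\Big(\tfrac{10}3b^3-\tfrac12c^3\epsilon^2-\tfrac16c^3\epsilon^3\Big)m^3+\cdots.
\end{equation}
For $j\ge1$ and small $b,\epsilon$, the coefficient of $m^j$ is $O(b^j+\epsilon^{(j+1)/2})$.

\begin{prop}\label{P:ident}
Let $m_1$ be the mean of $\mu_\theta$, and let $m_1^j\kappa_j$ be its $j$-th central moment. Then
\begin{equation}\label{E:mom}
\alpha=m_1,\qquad b^2=\kappa_2^2-\tfrac23\kappa_3-\tfrac13c^2,\qquad c\gamma=\kappa_2-b .
\end{equation}
Thus three moments determine $\theta\in\Theta$, and they do so smoothly where $\beta,r>0$.
\end{prop}
\begin{proof}
Series inversion gives $\log\frac{m\cN_\theta(m)}{1+m}=\log m_1+\kappa_2m+(\kappa_3-\frac32\kappa_2^2)m^2+\cdots$. Compare this with \eqref{E:logN}.
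\end{proof}

\begin{prop}\label{P:reg}
For $0<2\beta<\alpha$, $0<r<1$ and $0<c<1$, the measure $\mu_\theta$ is regular, and its support is one interval.
\end{prop}
\begin{proof}
The support is a compact subset of $(0,\infty)$, by comparison with a white Wishart matrix. Let $m(z)$, $\mathcal M_s$ and $\mathcal M_t$ be the M-transforms of $\mu_\theta$ and of the spatial and temporal limits. We use three results of Couillet and Hachem \cite{ch}. The function $m$ extends continuously from $\mathbb C^+$ to $(0,\infty)$. The density is continuous, and is analytic wherever it is positive. For $z\in\mathbb C^+$, there are $\omega_1,\omega_2\in\mathbb C^+$ (in their notation, $-1/\tilde\delta$ and $-1/\delta$) with
\[
m=\mathcal M_s(\omega_1),\qquad cm=\mathcal M_t(\omega_2),\qquad z=cm\,\omega_1\omega_2 .
\]

We first check the branches in \eqref{E:N}. Let $y$ be the Cauchy transform of the shifted semicircle law at $\omega_1$. Then $m=\alpha y+\beta^2y^2$, $\omega_1=(m+1)/y$ and $|y|\le1/\beta$. So $1+2\beta^2y/\alpha$ is a square root of $1+4bm$, with real part at least $1-2\beta/\alpha>0$. Next, $\mathcal M_t(\omega)=((\omega-\gamma)^2-\gamma^2+1)^{-1/2}$ \cite{mi}. So
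\[
cm(\omega_2-\gamma)=\big(1-(\gamma^2-1)(\omega_2-\gamma)^{-2}\big)^{-1/2}
\]
has positive real part, and its square is $1+(\gamma^2-1)c^2m^2$. Hence $z=\cN_\theta(m(z))$ throughout $\mathbb C^+$, with principal roots.

Suppose that the density vanishes at $x_0>0$. Then $m_0=m(x_0)$ is real and nonzero, $1+4bm_0>0$, and $\cN_\theta$ is analytic at $m_0$. We have $\psi(w)\psi(-w)=1-w^2$, so positivity of $\cN_\theta(m_0)$ forces $m_0>0$ or $-1/c<m_0<-1$.

For $m=e^u$, each factor in \eqref{E:N} is log-convex in $u$, and $\log(1+e^{-u})$ has positive second derivative. For $m=-e^u$ in the other range, $\log\cN_\theta$ equals, up to a constant,
\[
\log(1-e^{-u})+\log\big(1+\sqrt{1-4be^u}\big)+\log(1-c^2e^{2u})-\log\psi(ce^u).
\]
Each term is concave, and the first has negative second derivative. So each range contains at most one critical point, and any such point is nondegenerate.

If $m_0$ is not critical, then $m$ is real near $x_0$, and $x_0$ lies outside the support. The density therefore vanishes at no more than two points of the support. These must be its two extreme points, so the support is an interval. At each endpoint $m$ is an analytic function of $\sqrt{\pm(z-x_0)}$, with real coefficients and nonzero derivative. This gives the required form of the density.
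\end{proof}

\section{Eigenvalue inference for autoregressive Gaussian processes}\label{S:AR}
Let $v_i$ be the eigenvalues of $V=V_N$, let $a_i=\alpha+\beta\chi(v_i)$, and let $\tilde a_j$ be the eigenvalues of $\Sigma_T^t$. Given $V$, the law of $\Lambda$ is that of the variance profile $s_{ij}=\frac nTa_i\tilde a_j$.

Two elementary facts will be used. By Wick's formula, $\E[\tr C_N^l\,|V]$ is a fixed polynomial in $N/T$, $1/N$ and the normalized traces of powers of $\Sigma_N^s$ and $\Sigma_T^t$. Also, locally uniformly in $r\in[0,1)$,
\begin{equation}\label{E:toep}
\Tr(\Sigma_T^t)^l=T\int x^l\,d\mu_{\Sigma^t}(x)+O(r^2).
\end{equation}
To see this, expand the trace over closed walks. A walk loses at most as many starting points as its total length, and every nonconstant walk has weight at most $r^2$.

\subsection{Fixed correlations}
In this subsection, expectations include the unobserved matrix $V$. Put
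\[
\sigma_\theta^2(p)=\lim\Var\Tr p(C_N),\qquad\Delta_h(p)=h\cdot\nabla_\theta\int p\,d\mu_\theta .
\]

\begin{thm}\label{T:LAN}
Let $0<2\beta<\alpha$, $0<r<1$ and $0<c<1$. The formula
\[
h^{\mathrm T}I(\theta)h=\sup_{p\ \mathrm{polynomial}}\big(2\Delta_h(p)-\sigma_\theta^2(p)\big)
\]
defines a finite positive definite matrix. There are vectors $S_N$ of three centered polynomial linear statistics, with the polynomials depending on $N$, such that under $P_\theta$ and for every $h\in\mathbb R^3$,
\[
\log\frac{dP_{\theta+h/N}}{dP_\theta}=h^{\mathrm T}S_N-\tfrac12h^{\mathrm T}I(\theta)h+o_P(1).
\]
The vector $S_N$ is asymptotically normal with mean zero and covariance $I(\theta)$.
\end{thm}
\begin{proof}
Work at a point $\theta+uh/N$ with $u\in[0,1]$ fixed. Form $\mathbb H$, $\mathbb K$ and $\mathbb L$ from the joint law of $(V,X)$. Split $Z_p=Z_p'+Z_p''$, where $Z_p''=\E[Z_p|V]$. Let $\mathbb L'$ be the closure of the $Z'_p$, and let $\mathbb L''$ be the closure of the centered polynomial linear statistics of $V$. These two spaces are orthogonal. Write $f'$ and $f''$ for the projections of $f$ onto them. Linearizing the polynomial $\E[\tr p(C_N)|V]$ shows that $Z_p''\in\mathbb L''$. It also shows that $\sigma_\theta^2(p)$ exists and that $Z_p$ is asymptotically normal.

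\emph{Step 1: $V$ observed.} Choose the $\tilde a_j$ analytic in $r$. Their derivatives are bounded by $\|\partial_r\Sigma^t_T\|_{\mathrm{op}}=O(1)$. Label the rows by $v_i$, clipped to a large interval, and the columns by $(\tilde a_j,\partial_r\tilde a_j)$. After passing to a subsequence, the labels converge in distribution almost surely to a deterministic limit. The score $F$ has the form \eqref{E:score}, with $k_{ij}=h\cdot\nabla_\theta\log(a_i\tilde a_j)$. By Proposition~\ref{P:reg}, Theorem~\ref{T:main} applies conditionally on $V$, with deterministic limits. Dominated convergence gives
\begin{equation}\label{E:cond}
\E[F|\Lambda,V]\in\mathbb L' .
\end{equation}
The same holds for the score of any other kernel in these labels.

\emph{Step 2: $\|f''\|\lesssim\|f'\|$ for all $f\in\mathbb K$.} For a polynomial $q$, let $F_q$ be the conditional score of the displacement $v_i\mapsto v_i+q(v_i)/N$. Its kernel is $\beta\chi'(v_i)q(v_i)/a_i$. Integration by parts in $V$ gives $\E[fF_q]=\E[fw_q]$ for every square-integrable function $f$ of $\Lambda$, where
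\[
w_q=\tfrac12\Tr Vq(V)-\frac1N\sum_{i\le j}\partial q(v_i,v_j).
\]
Write $q=\sum_{j\ge1}q_j\mathsf U_{j-1}$ and linearize the double sum. Since $\frac x2\mathsf U_{j-1}-\mathsf U_{j-2}=\frac12\mathsf T_j$, the variable $w_q$ equals in $\mathbb H$ the centered trace of $\frac12\sum q_j\mathsf T_j(V)$. So the $w_q$ are dense in $\mathbb L''$, and
\[
\|F_q\|^2\lesssim\sum q_j^2\le\sum jq_j^2=2\|w_q\|^2 .
\]
By \eqref{E:cond} for $F_q$, we have $|\langle f,w_q\rangle|=|\langle f,F_q\rangle|\lesssim\|f'\|\,\|w_q\|$. This proves the step.

\emph{Step 3: $V$ hidden.} Let $g=\E[F|\Lambda]$, and choose $p_l$ with $Z_{p_l}'\to g'$. Step 2, applied to $g-Z_{p_l}$, shows that $Z_{p_l}\to g_*:=g'+g''$. Hence $g_*\in\mathbb L\subset\mathbb K$. By \eqref{E:cond},
\[
\|g\|^2=\langle g,\E[F|\Lambda,V]\rangle=\langle g_*,\E[F|\Lambda,V]\rangle=\langle g_*,g\rangle=\|g_*\|^2 .
\]
Thus $g=g_*\in\mathbb L$.

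\emph{Step 4: the likelihood.} The polynomials $r\mapsto\tr(\Sigma_T^t)^l$ are locally bounded in the complex unit disc, so they converge together with their derivatives. Hence $\Cov(F,Z_p)\to\Delta_h(p)$, whatever the subsequence and the value of $u$. We obtain \eqref{E:info} with $\Delta_h$ and $\sigma_\theta$. The proof of Corollary~\ref{C:LR} then gives \eqref{E:LR}.

Let $\ell_h$ represent the bounded functional $\Delta_h$ in the completion of the polynomials under $\sigma_\theta$. It is linear in $h$, and $h^{\mathrm T}I(\theta)h=\sigma_\theta^2(\ell_h)$. The right side of \eqref{E:LR} is $\sigma_\theta(p-\ell_h)$. We obtain $S_N$ by approximating $\ell_h$ for the three coordinate vectors by polynomials, sufficiently slowly in $N$. Finally, $\ell_h=0$ forces the derivatives of all moments in the direction $h$ to vanish. Then $h=0$ by Proposition~\ref{P:ident}.
\end{proof}

\begin{rem}
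By the convolution theorem \cite{vdv}, the limit law of $N(\hat\theta-\theta)$ has covariance at least $I(\theta)^{-1}$ for every regular estimator based on $\Lambda$. Restricting the supremum to degree at most $K$ gives the information in the Gaussian limit of the first $K$ sample moments, and this increases to $I(\theta)$. In this sense, spacings and extreme eigenvalues add nothing to the moments.
\end{rem}

\subsection{Weak correlations}
In \eqref{E:logN}, the parameters $b$ and $\epsilon$ enter to first order only through $b+c\epsilon$. Points much farther apart than $1/N$ can therefore have nearly the same LSD. To compare them we expand the likelihood, using the Schwinger--Dyson method of \cite{cgm,fg}.

\begin{lem}\label{L:weak}
Fix $a\in(0,1]$ and $R>0$. Let $\Sigma^s,\Sigma^t$ be deterministic and within $O(N^{-a})$ of the identity in operator norm. The log-density of $\Lambda$ with respect to its law under white noise is
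\[
\mathrm{const}+N^{2-a}\,\Pi_N(\tr C_N,\dots,\tr C_N^K)+O(N^{-a}),
\]
uniformly on $\|C_N\|_{\mathrm{op}}\le R$. Here $K$ depends only on $a$, and $\Pi_N$ is a polynomial of bounded degree with bounded coefficients.
\end{lem}
\begin{proof}
We may take the covariances diagonal. Fix $H$ with the given spectrum. Let $O$ be Haar distributed on $SO(N)\times SO(T)$, and put $D=O\,\mathrm{diag}(\Sigma^s,\Sigma^t)^{-1}O^{\mathrm T}$. Up to a constant factor, the density is $\E_Oe^{-U}$, where $U=\frac T4\Tr(DHDH-H^2)$. Its logarithm is $-\int_0^1\E_uU\,du$, where $\E_u$ refers to Haar measure tilted by $e^{-uU}$.

Consider products $w=D_1p_1\cdots D_lp_l$, where each $D_i$ is a bounded diagonal matrix conjugated by $O$, and each $p_i$ is a monomial in $H$ and $\Gamma$. Call $l$ the length. Then $U$ is $N^{2-a}$ times a bounded combination of such normalized traces. In length zero, the normalized trace is an affine function of the moments of $C_N$.

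The group has Ricci curvature of order $N$, whereas the Hessian of $U$ is $O(N^{1-a})$. The Bakry--\'Emery criterion \cite{agz} gives $\Var_u\tr w=O(N^{-2})$.

By linearity, assume that $D_1$ is supported in one block, with projection $e$. Differentiate $w_{ij}e^{-uU}$ along the generator $A=E_{ij}-E_{ji}$, integrate over the group, and sum over $i,j$ in that block. The result is zero. The derivative replaces one factor $D_k$ by $[A,D_k]$, and
\[
\sum_{i,j}(PAQ)_{ij}=\Tr eP\,\Tr eQ-\Tr ePeQ^{\mathrm T}.
\]
Inserting $A$ in front of $D_1$ gives the product $\Tr e\,\Tr w$. In every other product of two traces, each factor is a constant or has length less than $l$, once cyclically adjacent factors $D_k$ are merged. Dividing by $n\Tr e$ and using the variance bound, we get
\[
\E_u\tr w=\sum\E_u\tr w'\;\E_u\tr w''+N^{-a}\sum\E_u\tr w'''+O(N^{-2}).
\]
The sums are finite, with bounded coefficients that do not depend on $\Lambda$, and $w',w''$ are shorter than $w$. The second sum collects the transposed terms and the derivative of $U$.

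Induct on $j$, and for each $j$ on the length. This shows that $\E_u\tr w$ is a polynomial in finitely many moments of $C_N$, with bounded coefficients, up to $O(N^{-aj}+N^{-2})$. Take $j\ge2/a$ and integrate in $u$.
\end{proof}

From now on, $\cN_\theta$, $\mu_\theta$ and \eqref{E:mom} are evaluated with $N/T$ in place of $c$ before limits are taken.

\begin{thm}\label{T:weak}
Let $\theta_N,\theta_N'\in\Theta$ be within $O(N^{-a})$ of $(1,0,0)$ for some $a>0$. Suppose that, coefficient by coefficient,
\[
N\log\frac{\cN_{\theta_N'}(m)}{\cN_{\theta_N}(m)}\to\sum_{j\ge1}d_jm^{j-1},\qquad d_j\in\mathbb R .
\]
Then only finitely many $d_j$ are nonzero, and
\[
\|P_{\theta_N'}-P_{\theta_N}\|_{\mathrm{TV}}\to2\Phi(d/2)-1,\qquad d^2=\sum_{j\ge1}\frac{d_j^2}{2jc^j}.
\]
\end{thm}
\begin{proof}
The first claim follows from the bound after \eqref{E:logN}. We may assume $a\le1$. Take $K$ as in Lemma~\ref{L:weak}, enlarged so that $d_j=0$ for $j>K$.

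Call $V$ typical if $\chi(V)=V$ and its first $K$ moments are within $N^{-1}\log N$ of the semicircle moments. This event has probability tending to one. Fix any typical matrices for the two models, and let $P$ and $P'$ be the conditional laws of $\Lambda$.

Since $\beta\log N\to0$ and $r\to0$, \eqref{E:toep} shows that the first $K$ moments of each population matrix are within $o(1/N)$ of those of its semicircle or autoregressive law. So for $l\le K$, in either model, $\E\Tr C_N^l-N\int x^ld\mu_\theta$ tends to its limit under white noise.

Moments are smooth functions of the coefficients of $\log(m\cN(m))$. Changing variables in Cauchy's formula shows that a variation $f(m)$ of $\log\cN$ changes $\int p\,d\mu$, to first order, by $\operatorname{Res}_{m=0}p(\cN(m))f(m)$. For $p_j(x)=\mathsf T_j((x-1-c)/\sqrt c)$, we have in the limit
\[
p_j(\cN_0(m))=(\sqrt c\,m)^j+(\sqrt c\,m)^{-j}.
\]
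Let $Z$ be the vector $(\Tr p_j(C_N))_{j\le K}$, centered under $P$. It is asymptotically normal under both laws, with covariance $\mathrm{diag}(2j)$. By the residue formula, its limiting mean under $P'$ is $(d_jc^{-j/2})_{j\le K}$.

Apply Taylor's formula to $\Pi_N$. On the event $\|C_N\|_{\mathrm{op}}\le5$, whose probability tends to one under both laws,
\[
\log\frac{dP'}{dP}=\ell_N(Z)+O\big(N^{-a}(1+|Z|^2)\big)
\]
for deterministic affine functions $\ell_N$. Their coefficients are bounded. Otherwise, along a subsequence, $\ell_N$ would tend uniformly to $+\infty$ or to $-\infty$ on some ball. That is impossible, since $Z$ falls in the ball with positive limiting probability under both laws. Every limit point of $\ell_N$ must then be the log-likelihood ratio of the two limiting normal laws. Hence $\|P'-P\|_{\mathrm{TV}}\to2\Phi(d/2)-1$.

This holds for all sequences of typical matrices. Taking $\theta_N'=\theta_N$ shows that the conditional laws within one model are uniformly $o(1)$ apart. Each is therefore within $o(1)$ of their mixture over $V$, and the theorem follows.
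\end{proof}

For example, white noise against $(1,0,hN^{-1/2})$ gives $d_2=2ch^2$ and $d=h^2$. Temporal correlation thus becomes visible at the scale $N^{-1/2}$. Recognizing it as temporal takes much more.

\begin{cor}\label{C:space}
Let $N^{1/4}r_N\to h\in[0,\infty)$, and put $\beta_N^2=\frac NT\cdot\frac{2r_N^2}{1-r_N^2}$. For tests of $(1,0,r_N)$ against $(1,\beta_N,0)$ based on $\Lambda$, the smallest sum of the two error probabilities tends to
\[
2\Phi\Big(-\tfrac12h^4\sqrt{6c+c^2/2}\Big).
\]
\end{cor}
\begin{proof}
We have $N\epsilon^2\to4h^4$, and $\beta_N$ matches the coefficient of $m$ in \eqref{E:logN}. So $d_3=-6c^2h^4$ and $d_4=2c^3h^4$, while all other $d_j$ vanish. Thus $d^2=h^8(6c+c^2/2)$. The smallest total error is one minus the total variation distance.
\end{proof}

\begin{cor}\label{C:minimax}
Let $\Theta_0$ be a compact neighborhood of $(1,0,0)$ in $\Theta$. There is an estimator, based on the first three moments of $C_N$, with $|\hat\theta-\theta|=O_P(N^{-1/4})$ uniformly on $\Theta_0$. Conversely, for every $M>0$,
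\[
\liminf_N\ \inf_{\hat r}\ \sup_{\theta\in\Theta_0}P_\theta\big(|\hat r-r|>MN^{-1/4}\big)>0,
\]
where the infimum is over all functions of $\Lambda$. The same lower bound holds for $\beta$.
\end{cor}
\begin{proof}
By Wick's formula and \eqref{E:toep}, the first three sample moments are within $O_P(1/N)$ of those of $\mu_\theta$, uniformly on $\Theta_0$. Insert them in \eqref{E:mom}, replacing negative values of $b^2$ and $\gamma-1$ by zero. Since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, the errors in $b$ and $\gamma$ are $O_P(N^{-1/2})$. Those in $\beta=\alpha\sqrt b$ and $r=\sqrt{(\gamma-1)/(\gamma+1)}$ are then $O_P(N^{-1/4})$.

For the converse, take $h$ so large in Corollary~\ref{C:space} that the two models differ by more than $2MN^{-1/4}$ in both $r$ and $\beta$. An estimator that violated the bound would give a test whose total error tends to zero along a subsequence. The limit in Corollary~\ref{C:space} is positive, so no such estimator exists.
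\end{proof}

\end{document}
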